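# Tradeoff between Edge Caching and Stability under Minimal Delay Association in Fog Radio Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal delay association has been proposed for fog radio access networks (F-RANs) as a way to turn edge caches into low delivery latency. This paper asks whether a larger cache can be harmful when every user follows that policy. The network is interference limited, with Rayleigh fading, path loss $r^{-\alpha}$, $\alpha>2$, and Shannon rates with no minimum link quality. With empty or full caches, the sustainable request rate stays bounded away from zero whatever the backhaul latency $b$. With a fixed hit probability strictly between zero and one, it falls as $b^{-(1-2/\alpha)}$. For a Poisson network with tier-averaged queues, the exact condition for an equilibrium and the sharp asymptotic constant are derived, and a traffic-dependent backhaul is also solved. For finite deployments with one queue per base station, matching bounds are proved whose constants depend on the spacing of the base stations but not on their number. When users see instantaneous workloads, the sustainable rate of every cache placement is determined up to constants depending on the deployment and the popularities. Adding a cache can therefore make a stable F-RAN unstable.

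## I. Introduction

Content delivery in a centralized radio access network is slowed by its wired links. An F-RAN therefore complements remote radio heads (RRHs) with fog access points (F-APs) that store popular contents [2]. The base station (BS) with the strongest signal then need not be the one that delivers a content soonest.

Yin, Peng, Yan and Hu [1] proposed that each user select the BS with the smallest sum of waiting time, transmission time and wired latency. They concluded that large caches are an effective way to reduce latency. Their formulas take the BS loads as parameters and replace the random rate by its mean. The loads, however, are produced by the policy itself. This raises a question: *when all users follow minimal delay association, does a larger cache always help?*

The answer is no, and the loss is unbounded. Waiting times can offset a wired latency that is common to all requests. But a cache hit and a cache miss value an F-AP differently by the backhaul latency $b$. Whatever the queues do, one of these two request types prefers one tier by at least $b/2$. A fraction of order $b^{-2/\alpha}$ of those requests arise so close to a BS of the other tier that they accept a transmission time of order $b$. These few requests exhaust the radio resource.

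### A. Related Work

Joint caching and association has been studied as a centralized delay minimization problem [3]. It is known that a user served by a distant cache suffers strong interference from nearer BSs [4]. Tier-averaged queues are used to optimize association biases in [5], and Wardrop equilibria of association without caches are studied in [6].

The closest recent analysis is that of Yang and Liu [7], who couple cache-aware association to processor queues by a fixed point in a Poisson network. They give a necessary stability condition and report two harmful effects of caching. One comes from competition for memory and the other from routing that ignores the queues. Their radio delay does not occupy the queues. Experiments in [8] also show that a higher hit rate can accompany a lower capacity when load is skewed. In the present paper caching consumes no serving resource, the policy reacts to the queues, and the loss persists when the tiers are perfectly balanced.

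The effect is a paradox of Braess type [9]. Such paradoxes are known for queues [10], for improved wireless technology [11] and for additional information [12]. In the cache paradox of [13], the caches themselves are selfish, and an added cache raises the optimal welfare without improving the equilibrium. To our knowledge, no earlier work shows that caching shrinks the stability region of queue-aware minimal delay association, or determines by how much.

### B. Contributions

Write $\delta=2/\alpha$. The following results hold in the model of Section II.

- For the Poisson F-RAN with tier-averaged queues and most popular caching, a necessary and sufficient condition for an equilibrium is given, and the equilibrium is unique. For a fixed hit probability in $(0,1)$, the critical request rate is asymptotic to an explicit multiple of $b^{-(1-\delta)}$. If the backhaul latency is $d$ times the backhaul traffic, as in [1], the order is $d^{-(1-\delta)/2}$, again with an explicit constant.
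- The order $b^{-(1-\delta)}$ is proved without tier averaging, for finite deployments with constant wired latencies. The constants do not depend on the number of BSs.
- For users who see instantaneous workloads in a fixed finite deployment, the order is $(1+\Omega)^{-(1-\delta)}$ for every cache placement. Here $\Omega$ measures how far the wired latencies are from a sum of a content term and a BS term.

Section II gives the model. Sections III and IV treat Poisson and finite networks. Section V gives numerical bounds, and Section VI concludes.

## II. System Model

### A. Network Model

F-APs and RRHs transmit permanently on the same band with powers $P_F$ and $P_R$. Requests arrive as a space-time Poisson process of intensity $\Lambda>0$. A request at $x$ receives the power
$$Y_i=P_ih_i|x-x_i|^{-\alpha}$$
from BS $i$ at $x_i$, where $\alpha>2$. The gains $h_i$ are unit exponentials, independent across BSs and requests, and fixed during a request. Noise is neglected.

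### B. Cache Model

There are finitely many contents, of equal length $L$ and positive popularity. Unless stated otherwise, all F-APs store the same most popular contents. A request is then a *hit* with probability $p$ and a *miss* with probability $q=1-p$, independently of its location and fading.

The wired latency $b_{fi}$ of content $f$ at BS $i$ is $0$ for a hit at an F-AP, $D_{back}$ for a miss at an F-AP, and $D_{front}$ at an RRH. It adds to the delivery latency and does not occupy the radio.

### C. Signal to Interference Ratio

Let $T_F$ and $T_R$ be the total powers received from the two tiers, and let $T=T_F+T_R$. As in [1], the signal to interference ratio (SIR) is
$$\gamma_i=\frac{Y_i}{T-Y_i}\ \text{ at an F-AP},\qquad \gamma_i=\frac{\zeta Y_i}{T_F+\upsilon(T_R-Y_i)}\ \text{ at an RRH},$$
where $\zeta,\upsilon\in(0,1]$ describe coordination with limited feedback.

The time unit is $L\ln2$ divided by the bandwidth. The transmission time, or *air time*, is then $s_i=1/\ln(1+\gamma_i)$. Since $1/\gamma_i\le s_i\le1/\gamma_i+1/2$,
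$$\upsilon\,\frac{T-Y_i}{Y_i}\le s_i\le\frac{T}{\zeta Y_i}.\tag{1}$$

### D. Access Model

Each BS serves its requests in order of arrival, and no request is rejected. A request for $f$ selects
$$\arg\min_i\ \{W_i+s_i+b_{fi}\},\tag{2}$$
where $W_i$ is the waiting time at BS $i$. Except in Section IV-C, $W_i$ is the mean waiting time. An *equilibrium* is then a set of waiting times and wired latencies that is reproduced by the traffic generated by (2), with all loads below one.

The closed forms in [1] assume SIR thresholds so high that at most one BS qualifies. Here (2) is analyzed with no such threshold.

## III. Minimal Delay Association in Poisson Networks

In this section the tiers are independent Poisson processes on the plane with densities $\lambda_F$ and $\lambda_R$. Let $s_F$ and $s_R$ be the least air times that the two tiers offer to a typical request.

In the spirit of [1], [5], each tier is represented by one averaged queue. If $\mathcal A_k$ is the event that the request selects tier $k$, the load and the M/G/1 waiting time are
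$$\rho_k=\frac{\Lambda}{\lambda_k}\mathbb E[s_k;\mathcal A_k],\qquad W_k=\frac{\Lambda\,\mathbb E[s_k^2;\mathcal A_k]}{2\lambda_k(1-\rho_k)}.\tag{3}$$

The backhaul latency is $D_{back}=g(t)$, where $t$ is the rate per unit area of misses served by F-APs. The fronthaul latency is a function of the rate of RRH requests. Both functions are finite, nonnegative, continuous and nondecreasing.

### A. Air Time

Let $X=s_F-s_R$ and $G(z)=\mathbb P(X\le z)$, and define
$$A_F(z)=\mathbb E[s_F;X\le z],\qquad A_R(z)=\mathbb E[s_R;X>z],$$
$$\kappa=\frac{\delta}{1-\delta},\qquad c_F=\frac{\lambda_RP_R^\delta}{\lambda_FP_F^\delta},\qquad c_R=\frac{1}{\zeta^\delta c_F}.$$

**Lemma 1.** *The variable $X$ has no atoms, and $s_{\min}=\min(s_F,s_R)$ has a finite second moment. The functions $A_F$ and $A_R$ are finite, positive and continuous. The first is nondecreasing and the second nonincreasing. As $z\to\infty$,*
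$$1-G(z)\sim c_Fz^{-\delta},\qquad G(-z)\sim c_Rz^{-\delta},$$
$$A_F(z)\sim\kappa c_Fz^{1-\delta},\qquad A_R(-z)\sim\kappa c_Rz^{1-\delta}.$$

*Proof:* See Appendix A. ∎

### B. Existence of an Equilibrium

Put $z=W_R+D_{front}-W_F$ and $y=D_{back}-z$. By (2), a hit selects an F-AP when $X\le z$, and a miss does so when $X\le-y$.

**Lemma 2.** *An equilibrium exists if and only if some real $z,y$ satisfy*
$$z+y=g\big(\Lambda qG(-y)\big),\tag{4}$$
$$\Lambda\,[pA_k(z)+qA_k(-y)]<\lambda_k,\qquad k\in\{F,R\}.\tag{5}$$
*It is then unique. For $p\in\{0,1\}$ and any $g$, the condition is*
$$\Lambda<\Lambda_0:=\max_z\min_k\frac{\lambda_k}{A_k(z)}.$$
*For $g\equiv b$, the condition is*
$$\Lambda<\Lambda^*(p,b):=\max_z\min_k\frac{\lambda_k}{pA_k(z)+qA_k(z-b)}.\tag{6}$$

*Proof:* Necessity follows from the definitions. For sufficiency put $m=-y$. Equation (4) gives $z(m)=m+g(\Lambda qG(m))$, which is continuous and strictly increasing, with $z(m)-m$ bounded.

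Along this curve $\rho_F$ is nondecreasing and tends to infinity as $m\to\infty$. Likewise $\rho_R$ is nonincreasing and tends to infinity as $m\to-\infty$. Hence (5) defines a bounded open interval, which is nonempty by assumption.

The second moments in (3) are finite and continuous, because a request with threshold $z$ has air time at most $s_{\min}+|z|$. Equilibria are the zeros of
$$z(m)+W_F(m)-W_R(m)-D_{front}(m)$$
on the interval. This function is continuous and strictly increasing. It tends to $-\infty$ at the left end, where $\rho_R\to1$, and to $+\infty$ at the right end, where $\rho_F\to1$. So it has exactly one zero.

If $p\in\{0,1\}$, only one threshold enters (5), and it ranges over all reals. If $g\equiv b$, then $-y=z-b$. In both cases the maximum is attained where the two loads are equal. ∎

Note that $\Lambda_0$ does not depend on either wired latency.

### C. Critical Request Rate

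**Theorem 1.** *Fix $0<p<1$ and let*
$$u=\Big(\frac{\lambda_F}{\kappa c_Fp}\Big)^{1/(1-\delta)},\qquad v=\Big(\frac{\lambda_R}{\kappa c_Rq}\Big)^{1/(1-\delta)},$$
$$\hat\Lambda=\begin{cases}\Big(\dfrac{u+v}{b}\Big)^{1-\delta},& g\equiv b,\\[3mm] \Big(\dfrac{\kappa v(u+v)}{\lambda_Rd}\Big)^{(1-\delta)/2},& g(t)=d\,t.\end{cases}$$
*For each $\varepsilon\in(0,1)$ and all sufficiently large $b$, respectively $d$, an equilibrium exists for every $\Lambda\le(1-\varepsilon)\hat\Lambda$ and for no $\Lambda\ge(1+\varepsilon)\hat\Lambda$.*

*Proof:* Let $\hat z=u\hat\Lambda^{-1/(1-\delta)}$ and $\hat y=v\hat\Lambda^{-1/(1-\delta)}$. Both tend to infinity. By Lemma 1, for each fixed $t>0$,
$$\hat\Lambda pA_F(t\hat z)\to t^{1-\delta}\lambda_F,\qquad \hat\Lambda qA_R(-t\hat y)\to t^{1-\delta}\lambda_R.\tag{7}$$
Moreover,
$$g\big(\hat\Lambda qG(-\hat y)\big)\sim\hat z+\hat y.\tag{8}$$
For $g\equiv b$ this is an equality. For linear $g$, the left side is asymptotic to $d\hat\Lambda qc_R\hat y^{-\delta}=d\lambda_R/(\kappa\hat y)$, which equals $\hat z+\hat y$ by the choice of $\hat\Lambda$.

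Suppose $\Lambda\ge(1+\varepsilon)\hat\Lambda$. Choose $t<1$ with $(1+\varepsilon)t^{1-\delta}>1$. By (7), condition (5) forces $z<t\hat z$ and $y<t\hat y$. The left side of (4) is then below $t(\hat z+\hat y)$, while its right side is at least $g(\hat\Lambda qG(-\hat y))$. This contradicts (8).

Suppose $\Lambda\le(1-\varepsilon)\hat\Lambda$. Choose $t>1$ with $(1-\varepsilon)t^{1-\delta}<1$. The difference $z+y-g(\Lambda qG(-y))$ is nonpositive at $(0,0)$, and by (8) it is positive at $(t\hat z,t\hat y)$. So (4) holds somewhere on the segment between these points. There,
$$\Lambda[pA_F(z)+qA_F(-y)]\le(1-\varepsilon)\hat\Lambda\,[pA_F(t\hat z)+A_F(0)]<\lambda_F,$$
by (7) and $\hat\Lambda\to0$. The RRH inequality follows in the same way. ∎

For $\alpha=4$ the critical rate falls as $b^{-1/2}$, respectively $d^{-1/4}$. With empty or full caches it remains $\Lambda_0$.

### D. Delivery Latency and Ergodic Rate

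**Corollary 1.** *Let $g\equiv b$, fix $\Lambda<\Lambda_0$, and regard $p$ as a continuous parameter. There is a constant $C$ such that the following hold for all large $b$.*

1. *No equilibrium exists when $\min(p,q)\ge Cb^{\delta-1}$.*
2. *There is $p_1\in(0,Cb^{\delta-1}]$ such that the average delivery latency is finite for $p<p_1$ and tends to infinity as $p\uparrow p_1$.*

*Proof:* Since $z+y=b$, one of $z,y$ is at least $b/2$. Thus (5) requires $\Lambda pA_F(b/2)<\lambda_F$ or $\Lambda qA_R(-b/2)<\lambda_R$. Lemma 1 gives part 1.

Let $z_0$ satisfy $A_F(z_0)/\lambda_F=A_R(z_0)/\lambda_R$. For every $p$, the maximum in (6) is attained in $[z_0,z_0+b]$, so $\Lambda^*(p,b)$ is continuous in $p$. Let $p_1$ be the first $p$ at which it equals $\Lambda$. As $p\uparrow p_1$, we have $\max_k\rho_k\ge\Lambda/\Lambda^*(p,b)\to1$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_k\mathbb P(\mathcal A_k)W_k\ge\sum_k\frac{\lambda_k\rho_k^2}{2\Lambda(1-\rho_k)}\to\infty.\qquad∎$$

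The ergodic rate does not reveal this failure. A request with a nonnegative threshold obtains a rate of at least $1/s_F$, and one with a negative threshold obtains at least $1/s_R$. The ergodic rate is therefore at least $\min_k\mathbb E[1/s_k]>0$ for all $p$ and $b$. This explains why latency formulas based on the mean rate miss the effect.

There is also a simple remedy when $g\equiv b$. If (2) treats every request as a miss, the association and the queues are those of $p=0$. The network is then stable for all $\Lambda<\Lambda_0$, and the cache lowers the average latency by exactly $pb\,\mathbb P(\mathcal A_F)$.

## IV. Minimal Delay Association in Finite Networks

The tier averaging is now removed. There are $n$ BSs at fixed positions in a disc $\mathcal D$, each with its own queue, and requests arise in $\mathcal D$. Any two BSs are at least $r_0$ apart. Every point of $\mathcal D$ is within $r_1$ of an F-AP and of an RRH. Almost every Poisson realization in $\mathcal D$ that contains both tiers has these properties for some $r_0,r_1>0$.

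Wired latencies are constant, with $D_{back}=b$. A constant is called *uniform* if it depends only on $\alpha,P_F,P_R,\zeta,\upsilon,r_0,r_1$. Unless stated otherwise, $c$ and $C$ denote positive uniform constants that may change from line to line.

### A. Air Time

The first lemma measures the air time wasted near a BS that users avoid. Let $s_*$ be the air time at the BS selected by (2).

**Lemma 3.** *For each $R>0$ there are $c,H_0>0$, uniform apart from their dependence on $R$, with the following property. Suppose $|x_i-x_j|\le R$, $H\ge H_0$ and $W_j+b_{fj}\ge W_i+b_{fi}+H$. Then requests for $f$ satisfy*
$$\int_{\mathcal D\cap B(x_j,r_0/2)}\mathbb P(s_*\ge cH)\,dx\ge cH^{-\delta}.$$

*Proof:* See Appendix B. ∎

**Corollary 2.** *Under most popular caching there is a uniform $b_0$ such that, for $b\ge b_0$ and every vector $W$, a request placed uniformly in $\mathcal D$ satisfies*
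$$\mathbb P(s_*\ge cb)\ge c\min(p,q)\,b^{-\delta}.$$

*Proof:* Call a BS *avoided* if, for hits or for misses, some BS within distance $r_1$ has waiting time plus wired latency smaller by at least $b/2$.

Take an F-AP and an RRH within distance $r_1$ of each other. The advantage of the F-AP for hits and that of the RRH for misses sum to $b$, so one of the two is avoided. Hence every point of $\mathcal D$ is within $2r_1$ of an avoided BS, and there are at least $|\mathcal D|/(4\pi r_1^2)$ of them. Apply Lemma 3 to the disjoint discs around them. ∎

The second lemma controls the air time at the strongest BS. Fix $\beta=(1+\delta)/2$.

**Lemma 4.** *Let $\mathcal S$ be one tier or the set of all BSs. Let $T_{\mathcal S}=\sum_{k\in\mathcal S}Y_k$, and let $\mathcal E_j$ be the event that $j$ has the largest received power in $\mathcal S$. There is a uniform $\vartheta\in(0,1]$ such that, for $j\in\mathcal S$ and almost every $x\in\mathcal D$,*
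$$\mathbb E\big[(1+Y_j^{-\beta})\,e^{\vartheta T_{\mathcal S}/Y_j};\mathcal E_j\big]\le C(1+|x-x_j|)^{-\alpha}.$$

*Proof:* See Appendix B. ∎

### B. Association by Mean Waiting Time

For a fixed vector $W$, the requests that select BS $i$ form a Poisson process with independent air times. Each BS is therefore exactly an M/G/1 queue, with load and mean waiting time
$$\rho_i=\Lambda\int_{\mathcal D}\mathbb E[s_i;\,i\text{ selected}]\,dx,\qquad \overline W_i=\frac{\Lambda\int_{\mathcal D}\mathbb E[s_i^2;\,i\text{ selected}]\,dx}{2(1-\rho_i)}.$$
Set $\overline W_i=\infty$ if $\rho_i\ge1$. An equilibrium is a finite $W$ with $\overline W(W)=W$.

**Theorem 2.** *Under most popular caching, the following hold with uniform constants, for every $D_{front}$.*

1. *If $p\in\{0,1\}$, an equilibrium exists for all $\Lambda\le c$ and all $b$.*
2. *For every $p$, an equilibrium exists for all $\Lambda\le c(1+b)^{\delta-1}$.*
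3. *If $0<p<1$, $b\ge b_0$ and $\Lambda\ge Cb^{\delta-1}/\min(p,q)$, no equilibrium exists.*

*Proof:* See Appendix C. ∎

### C. Association by Instantaneous Workload

Now let $W_i(t)$ be the unfinished air time assigned to BS $i$. It decreases at unit rate while positive, and it increases by $s_i$ when a request selects $i$. The network is called *stable* if $\sup_t\mathbb E\sum_iW_i(t)<\infty$ from every initial state. It is called *unstable* if $\liminf_{t\to\infty}\sum_iW_i(t)/t>0$ almost surely.

The latencies $b_{fi}\ge0$ are now arbitrary, which covers every cache placement. Define
$$\Omega=\max_{f,f',i,j}\,(b_{fi}-b_{fj}-b_{f'i}+b_{f'j}).$$
It vanishes exactly when $b_{fi}$ is a sum of a content term and a BS term.

**Theorem 3.**

1. *For fixed radio parameters, deployment and popularities, there are $c',C'>0$ with the following property. For every latency matrix, the network is stable if $\Lambda\le c'(1+\Omega)^{\delta-1}$ and unstable if $\Lambda\ge C'(1+\Omega)^{\delta-1}$.*
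2. *With a uniform constant, the network is stable if $\Lambda\le c/(1+\Omega)$. Under most popular caching it is unstable under the conditions of Theorem 2, part 3.*

*Both instability statements remain true if $W$ in (2) is replaced by any finite vector computed from the past, before the location, content and fading of the request are seen.*

*Proof:* See Appendix D. ∎

Suppose that F-APs may store different contents, with miss latency $b$ and a common fronthaul latency. If each F-AP stores all contents or none, then $\Omega=0$. For every other placement, comparing a partly filled F-AP with an RRH gives $\Omega\ge b$, and always $\Omega\le2b$. So every other placement has a sustainable rate of order $b^{\delta-1}$. By the last assertion of the theorem, no additive per-BS penalty that is blind to the request can repair this.

## V. Numerical Results

This section evaluates rigorous bounds at finite $b$. No simulation is used. In the model of Section III, take $g\equiv b$, $\alpha=4$, $\zeta=\upsilon=1$, and equal densities and powers.

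By symmetry $A_R(z)=A_F(-z)$, so the maximum in (6) for $p=1/2$ is attained at $z=b/2$. Also $2A_F(0)=\mathbb Es_{\min}$. The two tiers merge into one Poisson process, so the mean formula in Appendix A gives $\mathbb Es_{\min}\le\kappa+1/2=3/2$. Therefore
$$\frac{\Lambda^*(1/2,b)}{\Lambda_0}=\frac{2A_F(0)}{A_F(b/2)+A_F(-b/2)}\le\frac{3}{2A_F(b/2)}.$$

In the notation of Appendix A, put $Q=T_R/Y_F$. Averaging the Lévy law of $T_R$ over $Y_F$ gives
$$\phi(t):=\mathbb P(Q>t)=e^{t/\pi}\operatorname{erfc}\sqrt{t/\pi}\le t^{-1/2}.$$
Since $\phi=\pi\phi'+t^{-1/2}$, we obtain $\mathbb E[Q;Q\le t]=\int_0^t\phi-t\phi(t)\ge\sqrt t-\pi$. Moreover $Q\le s_F\le Q+M_F+1/2$ and $\mathbb EM_F^2=7/3$. Restricting to the event $\{Q\le t,\ M_F\le w\}$ yields
$$A_F(b/2)\ge\sqrt t-\pi-\frac{7t}{3w^2},\qquad w=\frac{b-1}{2}-t>0.$$

**Table I.** Fraction of the cache-free critical rate that remains at $p=1/2$. Milliseconds refer to 1500-byte contents on a 100 MHz band.

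| $b$ | Backhaul latency | $t$ | $\Lambda^*(1/2,b)/\Lambda_0$ is at most |
|---|---|---|---|
| 100 | 8.3 ms | 36 | 0.63 |
| 300 | 25 ms | 121 | 0.20 |
| 1000 | 83 ms | 441 | 0.086 |

## VI. Conclusion

Under minimal delay association, a partly filled cache reduces the sustainable request rate to order $b^{-(1-2/\alpha)}$, while empty and full caches cause no such loss. The sharp constant was found for the tier-averaged Poisson model, and the order was confirmed for individual queues.

The asymptotic laws rely on unbounded path loss and on links of arbitrarily low SIR being usable. A minimum SIR would bound the air time and hence the loss. For instantaneous workloads the loss is proved uniformly in the network size, but the matching stability bound has a size-dependent constant. Whether that dependence can be removed is left open.

## Appendix A: Proof of Lemma 1

The powers received from tier $k$ form a Poisson process on $(0,\infty)$ [14]. The mean number of points above $y$ is $a_ky^{-\delta}$, where $a_k=\pi\lambda_kP_k^\delta\Gamma(1+\delta)$.

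Let $Y_k$ be the largest point, which is the one that yields $s_k$. Then $E_k=a_kY_k^{-\delta}$ is a unit exponential. Given $Y_k$, the remaining points form the same Poisson process restricted to $(0,Y_k)$. By Campbell's formula, $M_k=(T_k-Y_k)/Y_k$ has conditional mean $\kappa E_k$ and conditional variance $\delta E_k/(2-\delta)$. By (1), $s_{\min}\le(2+M_F+M_R)/\zeta$, which has a finite second moment.

Given all other points, $Y_F$ has a continuous law, and $X$ is strictly decreasing in $Y_F$. So $X$ has no atoms.

The sum $T_k$ is stable with Laplace transform $\exp(-a_k\Gamma(1-\delta)s^\delta)$. Hence $t^\delta\,\mathbb P(T_k>t)$ is bounded and tends to $a_k$. Independence and dominated convergence give
$$z^\delta\,\mathbb P(T_R/Y_F>z)\to a_R\,\mathbb EY_F^{-\delta}=c_F,\qquad z^\delta\,\mathbb P\big(T_F/(\zeta Y_R)>z\big)\to c_R.$$

The inverse SIRs of the two best BSs are $M_F+T_R/Y_F$ and $\upsilon M_R/\zeta+T_F/(\zeta Y_R)$. Therefore $X^+=s_F-s_{\min}$ differs from $T_R/Y_F$ by an integrable variable. Likewise $X^-=s_R-s_{\min}$ differs from $T_F/(\zeta Y_R)$ by an integrable variable. Such errors have tails $O(1/z)=o(z^{-\delta})$, which proves the statements on $G$.

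Finally, $s_F=s_{\min}+X^+$ shows that $A_F$ is finite, continuous and nondecreasing. It is positive because $G>0$. For $z\to\infty$,
$$A_F(z)=O(1)+\int_0^z(1-G(t))\,dt-z(1-G(z))\sim\kappa c_Fz^{1-\delta}.$$
The proof for $A_R$ is the same. ∎

## Appendix B: Proofs of Lemmas 3 and 4

For $x\in\mathcal D$ and $r\le\operatorname{diam}\mathcal D$, shrinking $\mathcal D$ towards $x$ shows that
$$|\mathcal D\cap B(x,r)|\ge\pi r^2/4.\tag{9}$$
Let $n_{\mathcal S}(x,r)$ count the BSs of $\mathcal S$ within distance $r$ of $x$. Packing, covering and (9) give
$$\min\Big\{|\mathcal S|,\frac{(r-r_1)_+^2}{4r_1^2}\Big\}\le n_{\mathcal S}(x,r)\le\Big(1+\frac{2r}{r_0}\Big)^2.\tag{10}$$
They also give $\operatorname{diam}\mathcal D\le2r_1\sqrt{|\mathcal S|}$ and $n\le C|\mathcal D|$. Since $\alpha>2$, (10) implies
$$\sum_k(1+|x-x_k|)^{-\alpha}\le C.\tag{11}$$

*Proof of Lemma 3.* For $x\in B(x_j,r_0/2)$, all other BSs are at distance at least $r_0/2$. By (11), $I=T-Y_j$ has mean at most a uniform constant $C_1$. By Markov's inequality, the event
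$$\{h_i\ge1,\ I\le6C_1,\ 1\le h_j\le2\}$$
has probability at least $(e^{-1}-1/6)(e^{-1}-e^{-2})$. On it, $Y_i\ge y_0:=\min(P_F,P_R)(R+r_0)^{-\alpha}$.

Define $t$ by $P_jt^{-\alpha}=\zeta y_0H/4$. Choose $H_0$ so large that $4t<r_0/2$ and $6C_1/(\zeta y_0)<H/2$ whenever $H\ge H_0$. By (9), the set of $x\in\mathcal D$ with $t\le|x-x_j|\le4t$ has area at least $3\pi t^2\ge cH^{-\delta}$.

For such $x$, the event above gives $cH\le Y_j\le\zeta y_0H/2$. By (1), $s_i\le(Y_j+I)/(\zeta y_0)<H$, so BS $j$ is not selected. Again by (1), every $k\ne j$ has $s_k\ge\upsilon Y_j/(6C_1)\ge cH$. ∎

*Proof of Lemma 4.* Put $w_k=\mathbb EY_k$. Condition on $Y_j=y$ and set $m=\min(y^{-\delta},|\mathcal S|)$. By (10), at least $cm-C$ members of $\mathcal S$ have $w_k\ge y$. Each of them other than $j$ satisfies $\mathbb P(Y_k\le y)\le1-e^{-1}$.

With $P=\max(P_F,P_R)$, (10) also gives
$$\sum_{k\in\mathcal S}\min(1,w_k/y)\le\int_0^1n_{\mathcal S}\big(x,(P/(ty))^{1/\alpha}\big)\,dt\le C(1+m).$$
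Since $e^t\le1+2t$ on $[0,1]$,
$$\mathbb E[e^{\vartheta Y_k/y}\mid Y_k\le y]\le1+2\vartheta\min(1,w_k/y).$$
Multiplying over $k\ne j$ and taking $\vartheta$ small yields
$$\mathbb E\big[e^{\vartheta T_{\mathcal S}/Y_j};\mathcal E_j\mid Y_j=y\big]\le Ce^{-cm}\le C\big(e^{-cy^{-\delta}}+e^{-c|\mathcal S|}\big).$$

Multiply by $1+y^{-\beta}$ and average over $y$. The first term contributes at most $C\,\mathbb E\min(1,Y_j)\le C\min(1,w_j)$. The second contributes at most $Ce^{-c|\mathcal S|}(1+\Gamma(1-\beta)w_j^{-\beta})$. Since $|\mathcal S|\ge|x-x_j|^2/(4r_1^2)$, both are at most $C(1+|x-x_j|)^{-\alpha}$. ∎

## Appendix C: Proof of Theorem 2

*Part 3.* By Corollary 2, $\sum_i\rho_i\ge c\Lambda|\mathcal D|\min(p,q)b^{1-\delta}$ for every $W$. An equilibrium requires $\sum_i\rho_i<n\le C|\mathcal D|$.

*Parts 1 and 2.* Define $\Omega$ as in Section IV-C, so that $\Omega=0$ if $p\in\{0,1\}$ and $\Omega=b$ otherwise. Put $U_i=W_i+b_{1i}$, and let $J$ be the BS with the largest received power. A request that selects $i$ satisfies
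$$U_i+s_i\le U_J+s_J+\Omega.\tag{12}$$

We first show that a BS $i$ with maximal $U_i$ has
$$\rho_i\le C\Lambda(1+\Omega)^{1-\delta}.\tag{13}$$
Let $\mathcal S$ be its tier. Let $T'$ and $Y'$ be the total and the largest power from the other tier. All BSs of $\mathcal S$ have the same wired latencies, so $i$ can be selected only on $\mathcal E_i$. By (12) we then have $s_i\le s_J+\Omega$. Applying (1) to both $i$ and $J$ gives
$$\zeta s_i\le\frac{T_{\mathcal S}}{Y_i}+\frac{T'}{Y'}+\min\Big(\frac{T'}{Y_i},\Omega\Big).$$

Summing Lemma 4 over the other tier and using (11) gives $\mathbb E[T'/Y']\le C$. The powers of the two tiers are independent. So on $\mathcal E_i$ the first two terms have expectation at most $C(1+|x-x_i|)^{-\alpha}$, whose integral is at most $C$.

For the third term let $\varrho(x)\le r_1$ be the distance to the nearest BS, so that $\mathbb ET'\le C\varrho(x)^{-\alpha}$. Using $\min(a,\Omega)\le\Omega^{1-\beta}a^\beta$, Jensen's inequality and Lemma 4, its expectation on $\mathcal E_i$ is at most
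$$C(1+|x-x_i|)^{-\alpha}\min\big(\Omega,\ \Omega^{1-\beta}\varrho(x)^{-\alpha\beta}\big).$$
Since $\alpha\beta>2$, the integral over the Voronoi cell of BS $k$ is at most $C(1+|x_k-x_i|)^{-\alpha}\Omega^{1-\delta}$. Summing with (11) proves (13).

Now take $\Lambda$ so small that the right side of (13) is at most $1/2$. Let $K=n/\zeta+\Omega+\max_ib_{1i}$, and consider the map
$$W\mapsto\big(\min\{\overline W_i(W),\,K-b_{1i}\}\big)_i$$
on the box $\prod_i[0,K-b_{1i}]$.

Ties in (2) have probability zero, because $s_i-s_k$ is strictly decreasing in $h_i$. The selected air time is bounded on the box, by (12) and $s_J\le n/\zeta$. Hence loads and second moments are continuous in $W$. Since $\overline W_i\to\infty$ as $\rho_i\uparrow1$, the map is continuous. By Brouwer's theorem it has a fixed point.

Suppose $U_i=K$ at this point. Then $U_i$ is maximal, so $\rho_i\le1/2$, and all air times at $i$ are at most $n/\zeta+\Omega$. This gives $\overline W_i\le(n/\zeta+\Omega)/2<K-b_{1i}$, a contradiction. So no coordinate is truncated, and the fixed point is an equilibrium. ∎

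## Appendix D: Proof of Theorem 3

*Stability.* We use an exponential potential, a standard device in online load balancing [15]. Inequality (12) holds for every latency matrix. Let $\theta=\zeta\vartheta/(1+\Omega)$ and $\Psi=\sum_ie^{\theta U_i}$. Between arrivals,
$$\dot\Psi\le-\theta\Psi+\theta\sum_ie^{\theta b_{1i}}.$$
By (1) and (12), a request that selects $i$ increases $\Psi$ by
$$e^{\theta(U_i+s_i)}(1-e^{-\theta s_i})\le e\cdot e^{\theta U_J}e^{\vartheta T/Y_J}\min(1,\theta\max_ks_k).$$
Arrivals therefore contribute at most $e\Lambda\Psi\max_jK_j$ to the drift, where
$$K_j=\int_{\mathcal D}\mathbb E\big[e^{\vartheta T/Y_j}\min(1,\theta\max_ks_k);\,J=j\big]\,dx.$$

Each arrival multiplies $\Psi$ by at most $1+e^{1+n}$, so $\Psi$ is integrable and Dynkin's formula applies. If $e\Lambda\max_jK_j\le\theta/2$, then $\mathbb E\Psi(t)$ is bounded and the network is stable. Lemma 4 gives $K_j\le C$, which proves the stability claim in part 2.

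For part 1, use $T/Y_J\le n$ and (1) to get
$$K_j\le e^n\sum_{k,l}\int_{\mathcal D}\mathbb E\min\Big(1,\frac{\theta Y_l}{\zeta Y_k}\Big)dx.$$
Terms with $k=l$ are $O(\theta)$. For $k\ne l$, the ratio $Y_l/Y_k$ is at most a deployment-dependent constant times $(h_l/h_k)|x-x_l|^{-\alpha}$. Moreover,
$$\int_{\mathbb R^2}\min(1,a|x|^{-\alpha})\,dx=\frac{\pi a^\delta}{1-\delta},\qquad \mathbb E(h_l/h_k)^\delta<\infty.$$
Hence $K_j=O(\theta^\delta)$, and the network is stable for $\Lambda\le c'(1+\Omega)^{\delta-1}$.

*Instability.* Suppose that $\mathbb P(s_*\ge\ell)\ge\eta$ for every vector $W$ used in (2). This bound then holds for each request conditionally on the past. By the strong law for bounded martingale differences, air time arrives at a long-run rate of at least $\Lambda|\mathcal D|\ell\eta$ almost surely. It is served at a rate of at most $n$. So the network is unstable when $\Lambda|\mathcal D|\ell\eta>n$. Together with Corollary 2, this proves the instability claim in part 2.

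For part 1, let $f,f',i,j$ attain $\Omega$. For every $W$,
$$[(W_i+b_{fi})-(W_j+b_{fj})]+[(W_j+b_{f'j})-(W_i+b_{f'i})]=\Omega,$$
so one bracket is at least $\Omega/2$.

Apply Lemma 3 with $R=\operatorname{diam}\mathcal D$. If $\Omega\ge2H_0$, it provides $\ell$ of order $\Omega$ and $\eta$ of order $\Omega^{-\delta}$, with constants depending on the deployment and the least popularity. If $\Omega<2H_0$, the bound $s_*\ge\min_ks_k>0$ provides positive $\ell$ and $\eta$ that do not depend on the latencies. In both cases the network is unstable for $\Lambda\ge C'(1+\Omega)^{\delta-1}$. ∎
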